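# How Small a Component Can the Nonnegative Garrote Select in Additive Models?

Claude

*Autonomous unpublished manuscript*

We determine the order of the smallest components that the nonnegative garrote can select when its initial estimator is linear in the responses and has the optimal estimation rate. The model has a fixed number of covariates, Gaussian errors, $s$ times differentiable components, and a design density bounded away from zero and infinity. If the covariates are pairwise independent, a garrote built from two spline fits reaches the optimal selection boundary $n^{-2s/(4s+1)}$. If even one pair is dependent, no such garrote with a response-independent regularization parameter gets below the estimation rate $n^{-s/(2s+1)}$, and P-splines attain this rate. For lightly penalized P-splines and at least three covariates, the obstruction affects the whole solution path. We find its exact constant for undersmoothed fits with at most two nonzero components. In an example with more components, the largest one cannot be selected unless an irrelevant covariate is selected too.

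KEY WORDS: Additive modeling; Lower bound; Maximal correlation; Nonnegative garrote; P-splines; Selection boundary

## 1. INTRODUCTION

In many regression problems the explanatory variables move together. The ingredients of a cubic meter of concrete are an example, since more of one leaves less room for the others. Suppose that two ingredients have modest effects which partly offset each other. Will a selection method find both, and if it does not, are the data or the method at fault?

We study this question in the additive model

$$Y_i=f_0+\sum_{j=1}^d f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The nonnegative garrote of Breiman (1995) was carried over to (1) by Yuan (2007) and Cantoni, Flemming, and Ronchetti (2011). It multiplies an initial estimate of each $f_j$ by a nonnegative factor and penalizes the sum of the factors with a parameter $\theta$. Antoniadis, Gijbels, and Verhasselt (2012), hereafter AGV, start from P-splines of degree $q$ (Eilers and Marx 1996). Put $s=q+1$ and

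$$\kappa_n=n^{-s/(2s+1)},\qquad \tau_n=n^{-2s/(4s+1)}.$$

The initial estimator in the theory of AGV is a linear smoother with error of order $\kappa_n$. Their Theorem 3 concerns fixed components and $\kappa_n\ll\theta/n\to0$. It states that zero components are removed and that the squared error is $O_P((\theta/n)^2)$.

How far can this be strengthened when the components may be small? The natural target is the testing rate $\tau_n$ (Ingster and Suslina 2003), which is polynomially smaller than $\kappa_n$. Selection at this rate, up to factors depending on the dimension, is achieved by other methods. See Butucea and Stepanova (2017) for white noise, and Wahl (2014a) for dependent covariates with a known number of nonzero components. For the garrote in linear models, Yuan and Lin (2007) proved that a consistent initial estimator puts a fixed true model on the solution path. Zhang, Jeng, and Liu (2008) gave sufficient conditions in growing dimension.

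We take $d$ fixed, Gaussian errors, and a design density bounded away from zero and infinity. Consider garrotes with a linear, rate-optimal initial estimator and a $\theta$ that does not depend on the responses. We show that their best selection boundary is $\tau_n$ if the covariates are pairwise independent, and $\kappa_n$ for *every other design*. For a class of smoothers that includes lightly penalized P-splines, and $d\ge3$, the lower bound extends to all data-driven choices of $\theta$.

It is known that shrinkage of one coefficient can disturb the selection of another. This underlies the weighted irrepresentable condition of van de Geer, Bühlmann, and Zhou (2011) and the early false discoveries described by Su, Bogdan, and Candès (2017). Those results concern linear models in which the number of active variables grows. Here two active variables and an arbitrarily weak fixed dependence suffice to lose a power of $n$. We know of no earlier lower bound of this kind for the garrote.

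Section 2 sets up the problem. Section 3 states the lower bounds and the constructions that match them, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the supplementary materials at the end.

## 2. NONNEGATIVE GARROTE AND SELECTION BOUNDARY

### 2.1 Model and Notation

*Assumption 1* (in force throughout).

1. The integers $d\ge2$ and $q\ge1$ are fixed. The covariate vectors are iid, with a fixed density on $[0,1]^d$ bounded away from zero and infinity.
2. The errors are iid $N(0,\sigma^2)$, with $\sigma>0$, and independent of the design $\mathbb X$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L_2$ inner product and norm under the covariate distribution. Let $\mathcal H_j$ be the space of square integrable, mean zero functions of $X_j$. For a function $g$ of the covariates, $\mathbf g$ is the vector of its $n$ observed values *minus their average*. The Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. We write $m_n=n\kappa_n^2=n^{1/(2s+1)}$.

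Fix $B>0$. The class $\mathcal F$ consists of all $f=(f_1,\dots,f_d)$ with $f_j\in\mathcal H_j\cap C^s[0,1]$ whose derivatives of orders $1,\dots,s$ are bounded by $B$. The intercept is arbitrary. Put

$$S(f)=\{j:f_j\neq0\},\qquad \mathcal F(\ell)=\{f\in\mathcal F:\|f_j\|\ge\ell\text{ for all }j\in S(f)\}.$$

A procedure $\hat S$ *selects at level* $\ell_n$ if $\sup_{f\in\mathcal F(\ell_n)}\Pr_f(\hat S\ne S(f))\to0$.

For every design in Assumption 1, selection is possible at level $\omega_n\tau_n$ whenever $\omega_n\to\infty$, and impossible at any level $o(\tau_n)$. This benchmark is standard, and Section S.6 gives the short argument.

For $1\le p<d$, let $\varrho_p$ be the supremum of the correlation between a function of one covariate and an additive function of $p$ others. Then $\varrho_p<1$, by (7) below. The number $\varrho=\varrho_1$ is the largest pairwise maximal correlation. It vanishes exactly when the covariates are pairwise independent, and we label them so that it belongs to the pair $(X_1,X_2)$. Define

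$$\Gamma_p=\frac{\sqrt p}{2}\,\frac{\varrho_p}{\sqrt{1-\varrho_p^2}}.$$

### 2.2 Garrote With a Linear Initial Estimator

Given centered initial estimates $\mathbf Z_j$ of $\mathbf f_j$ and $\theta\ge0$, the garrote factors $\hat c_j$ minimize

$$\frac12\Big\|\mathbf Y-\bar Y\mathbf 1-\sum_jc_j\mathbf Z_j\Big\|_2^2+\theta\sum_jc_j,\qquad c_1,\dots,c_d\ge0.\tag{2}$$

Any minimizer may be used, with $\hat c_j=0$ if $\mathbf Z_j=\mathbf 0$. We set $\hat{\mathbf f}_j^{\rm NNG}=\hat c_j\mathbf Z_j$ and $\hat S(\theta)=\{j:\hat c_j>0\}$. The optimality conditions are

$$\mathbf Z_j'\Big(\mathbf Y-\sum_l\hat c_l\mathbf Z_l\Big)\le\theta,\quad\text{with equality if }\hat c_j>0.\tag{3}$$

The initial estimator is *linear* if $\mathbf Z_j=\mathbf A_j\mathbf Y$, where $\mathbf A_j\mathbf 1=\mathbf A_j'\mathbf 1=\mathbf 0$ and $\mathbf A_j$ does not depend on the responses. The matrices may depend in any way on $\mathbb X$, its distribution, and $\sigma$. The estimator is *rate optimal* if

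$$\sup_{f\in\mathcal F}\max_j{\rm E}\big(n^{-1}\|\mathbf Z_j-\mathbf f_j\|_2^2\mid\mathbb X\big)=O_P(\kappa_n^2).$$

Our main example is the *backfitted P-spline*. Write $g_j=\sum_h\alpha_{jh}B_h$ in the B-splines of degree $q$ with equidistant knots of spacing $1/K$, continued beyond $[0,1]$. Then $\mathbf Z_j=\mathbf g_j$, where the $g_j$ minimize

$$\Big\|\mathbf Y-\bar Y\mathbf 1-\sum_j\mathbf g_j\Big\|_2^2+\sum_j\lambda_j\|\mathbf D_k\boldsymbol\alpha_j\|_2^2.$$

Here $\mathbf D_k$ takes differences of order $k$, with $1\le k\le s$. The $\lambda_j\ge0$ are nonrandom, and $\lambda=\max_j\lambda_j$.

When $\lambda=0$ we write the fitted components as $\mathbf P_j^K\mathbf Y$. We write $\boldsymbol\Pi_j^K$ for the orthogonal projection of $\mathbb R^n$ onto the vectors $\mathbf g$ of splines in $X_j$ alone.

## 3. SELECTION LIMITS OF THE NONNEGATIVE GARROTE

The lower bounds come from the following mechanism. In (2), each $\mathbf Z_j$ acts as a regressor measured with error. If $f_2$ is comparable in size to the noise in its initial estimate, then $\hat c_2$ is well below one, even at the smallest $\theta$ that removes irrelevant covariates. A fixed fraction of $f_2$ stays in the residual, where it can cancel a negatively correlated $f_1$. The covariate $X_1$ then looks less useful than pure noise.

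### 3.1 Lower Bound for Linear Initial Estimators

**Theorem 1.** *Let $\varrho>0$, and let the initial estimator be linear and rate optimal. There are $\beta>0$ and $\pi_0>0$ such that, for every sequence $\theta_n\ge0$ that does not depend on the responses,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(\beta\kappa_n)}\Pr\nolimits_f\big(\hat S(\theta_n)\ne S(f)\big)\ge\pi_0.$$

No further structure is required of the matrices $\mathbf A_j$. The proof uses five models, each with at most two nonzero components of fixed polynomial shape. Straight lines suffice if $X_1$ and $X_2$ have nonzero Pearson correlation.

### 3.2 Lower Bound for the Whole Solution Path

In practice $\theta$ is chosen from the data, for example by cross-validation or by the L-curve used in AGV. To cover all such rules, we ask whether *any* $\theta$ gives the true model. We replace rate optimality by the following conditions.

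*Assumption 2.* The initial estimator is linear. For a nonrandom sequence $v_n\to\infty$ with $v_n=o(n)$, a constant $C$, and all $j,l$:

1. $1+o_P(1)\le\|\mathbf A_j\|_F^2/v_n\le C+o_P(1)$ and $\|\mathbf A_j\|_{\rm op}=o_P(\sqrt{v_n})$.
2. $\|\mathbf A_j\mathbf g-1\{j=l\}\mathbf g\|_2=o_P(\sqrt n)$ for every fixed polynomial $g$ in $X_l$.
3. $\|(\mathbf I-\boldsymbol\Pi_j^L)\mathbf A_j\|_F=o_P(\sqrt{v_n})$ for some $L\to\infty$ with $L\log n=o(n)$.

Thus $\sigma\sqrt{v_n/n}$ is the order of the standard error of the initial estimate. The third condition holds whenever the estimate is a spline with knot spacing $1/L$.

We call the estimator *balanced* if, in addition, $\|\mathbf A_j\|_F^2=v_n(1+o_P(1))$ and ${\rm tr}\,\mathbf A_j-{\rm tr}\,\mathbf A_l=o_P(v_n)$ for all $j,l$. By Lemma 2 below, the backfitted P-spline satisfies Assumption 2 and is balanced, with $v_n=K$, whenever

$$K\to\infty,\qquad K\log n=o(n),\qquad \lambda K/n\to0.\tag{4}$$

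The last condition, which we call light penalization, is Assumption 2.6 of AGV.

**Theorem 2.** *Let $d\ge3$ and $\varrho>0$, and let Assumption 2 hold. Put $\ell_n=\beta\sigma\sqrt{v_n/n}$.*

1. *If $0<\beta<\varrho/4$, there are sequences $f,\tilde f\in\mathcal F(\ell_n)$, with supports $\{1,2\}$ and $\{3\}$, such that*
$$\Pr\nolimits_f\big(\hat S(\theta)=\{1,2\}\text{ for some }\theta\big)+\Pr\nolimits_{\tilde f}\big(\hat S(\theta)=\{3\}\text{ for some }\theta\big)\le1+o(1).$$
2. *If the estimator is balanced and $0<\beta<\Gamma_1$, there is a sequence $f\in\mathcal F(\ell_n)$ with support $\{1,2\}$ such that, with probability tending to one, every $\hat S(\theta)$ containing $1$ also contains all of $3,\dots,d$.*

Undersmoothing is the usual way to reach the testing rate. Here it raises the lower bound, which grows like $\sqrt K$ under (4).

### 3.3 Matching Upper Bound With P-Splines

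*Assumption 3.* Condition (4) holds, $\liminf K/m_n>0$, and $\lambda=o(\sqrt n\,K^{k-1/2})$.

For $K\asymp m_n$ this amounts to $\lambda=o(n^{(q+1+k)/(2q+3)})$. Let $h_j$ be the projection of $f_j$, in $\mathcal H_j$, onto the mean zero splines with knot spacing $1/K$. Then $\|f_j-h_j\|=O(K^{-s})$ uniformly over $\mathcal F$.

**Theorem 3.** *Use the backfitted P-spline under Assumption 3, and let $\theta/(\sigma^2K)\to t\in(1,\infty)$ in probability. For every sequence $f\in\mathcal F$:*

1. $\Pr_f(\hat S(\theta)\subset S(f))\to1$.
2. $\max_jn^{-1}\|\hat{\mathbf f}_j^{\rm NNG}-\mathbf f_j\|_2^2=O_P(K/n)$.
3. *Suppose that $|S(f)|\le p+1$ and $\beta>t\,\Gamma_p+\sqrt{t-1}/(1-\varrho_p^2)$. With probability tending to one, $\hat S(\theta)$ contains every $j$ with $\|h_j\|\ge\beta\sigma\sqrt{K/n}$.*

For $K\asymp m_n$ the initial estimator is rate optimal, and the garrote selects at level $C\kappa_n$ for a large constant $C$. Hence the order in Theorem 1 is sharp. The squared error is then $O_P(\kappa_n^2)$. This uses $\theta/n\asymp\kappa_n^2$, well below the range treated by AGV.

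For $K/m_n\to\infty$ we may replace $\|h_j\|$ by $\|f_j\|$ in part 3, and $t$ can be taken close to one. So for $d\ge3$, $\varrho>0$, and models with at most two nonzero components, the exact threshold is

$$\frac{\varrho}{2\sqrt{1-\varrho^2}}\;\sigma\sqrt{\frac Kn}.\tag{5}$$

At any fixed factor above (5), a nonrandom $\theta$ selects correctly. At any fixed factor below it, there is a model that the entire path misses. Both statements hold with probability tending to one.

### 3.4 Pairwise Independent Covariates

Dependence is essential for the lower bounds. Take $K\asymp m_n$ and a multiple $J$ of $K$ with $J\asymp n^{2/(4s+1)}$. Define

$$\mathbf Z_j=(1-\mu)\,\boldsymbol\Pi_j^K\mathbf P_j^J\mathbf Y+\mu\,\mathbf P_j^J\mathbf Y,\qquad\mu=\sqrt{K/J}.\tag{6}$$

The first term resmooths an undersmoothed fit, as in Horowitz, Klemelä, and Mammen (2006). The second retains a small fraction of the undersmoothed fit. This fraction only doubles the variance asymptotically, yet it lets the garrote detect components that oscillate between the coarse knots.

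**Theorem 4.** *The estimator (6) is linear and rate optimal. Let $\varrho=0$, let $\omega_n\to\infty$ with $\omega_n\le\sqrt K$, and take*

$$\theta=\sigma^2\{K+q-1+\mu(J-K)+\omega_n\sqrt K\}.$$

*Then the garrote selects at level $\omega_n\tau_n$. Moreover, $\max_jn^{-1}\|\hat{\mathbf f}_j^{\rm NNG}-\mathbf f_j\|_2^2=O_P(\kappa_n^2)$ for every sequence $f\in\mathcal F$.*

Theorems 1, 3, and 4 give the announced dichotomy.

**Corollary.** *Consider all garrotes with a linear, rate-optimal initial estimator and a $\theta$ that does not depend on the responses, with $\sigma$ known. If the covariates are pairwise independent, then for every $\omega_n\to\infty$ one of them selects at level $\omega_n\tau_n$. Otherwise, one of them selects at level $C\kappa_n$ for some $C$, and none selects at a level $o(\kappa_n)$.*

## 4. EXAMPLES

### 4.1 Example 1: Two Straight Lines

Let $d=3$, with design density $1-\vartheta(2x_1-1)(2x_2-1)$ for some $0\le\vartheta<1$. Then $\varrho=\vartheta/3$, attained by linear functions. For cubic splines, the boundary in the corollary is $n^{-8/17}$ at $\vartheta=0$ and $n^{-4/9}$ at every $\vartheta>0$.

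For $\vartheta>0$, the components in part 2 of Theorem 2 can be straight lines. Under (4), the slope missed by the P-spline garrote then has a least squares $t$-statistic of order $\sqrt K$, which tends to infinity.

### 4.2 Example 2: Losing the Largest Component

Let $p$ be odd and $d=p+2$. Put $u(x)={\rm sign}(x-1/2)$ and $V_p=\sum_{l=2}^{p+1}u(x_l)$, and take the design density

$$1-0.9\,u(x_1)\,{\rm sign}(V_p).$$

The covariates $X_2,\dots,X_d$ are independent and uniform, and $X_d$ is independent of all the others. For $2\le l\le p+1$, the pair $(X_1,X_l)$ has density $1-rp^{-1/2}u(x_1)u(x_l)$, where $r=0.9\,{\rm E}|V_p|/\sqrt p\le0.9$.

Only the directions $u(X_j)$ are correlated. The squared multiple correlation is $r^2$ for $u(X_1)$, and $r^2/\{p-(p-1)r^2\}\le r^2$ for each of these $u(X_l)$. Hence $\varrho_p=r$.

**Proposition.** *In this design, use a balanced estimator satisfying Assumption 2. Let $a=(1-r^2)^{-1/2}$ and $0<\beta<\Gamma_p$. There is a sequence $f\in\mathcal F$ with*

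$$\|f_1\|=\beta\sigma\sqrt{v_n/n},\qquad\|f_2\|=\dots=\|f_{p+1}\|=a\sigma\sqrt{v_n/n},\qquad f_d=0,$$

*such that, with probability tending to one, every $\hat S(\theta)$ containing $1$ also contains $d$.*

Thus the constant $\Gamma_p$ in Theorem 3 is attained for every odd $p$. The ratio $\|f_1\|/\|f_2\|$ can be any positive number below $0.45\,{\rm E}|V_p|$. This bound exceeds $1.1$ at $p=9$ and grows like $\sqrt p$. The lost component can therefore be arbitrarily many times larger than each of the others.

## 5. FURTHER DISCUSSION AND CONCLUSIONS

Under Assumptions 1 and 3, the consistency result of AGV improves to rate-optimal estimation and uniform selection at level $C\kappa_n$. With dependent covariates, no other linear, rate-optimal smoother improves this order when $\theta$ is response independent. For lightly penalized P-splines and $d\ge3$, no rule for choosing $\theta$ gets below (5).

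AGV observed in simulations that correlation makes the garrote drop nonzero components more readily. Our results prove an effect in the same direction. They are asymptotic, and we do not claim that they account for those finite-sample figures.

Some restriction on the initial estimator is necessary. A nonlinear one can perform the selection itself, by testing and refitting, and the garrote with $\theta=0$ then repeats its decision. Our theorems do not cover smoothing parameters chosen from the responses, as in the implementation of AGV. They also leave open the best boundary for linear initial estimators that give up the optimal rate, and the case of growing $d$.

## SUPPLEMENTARY MATERIALS: PROOFS

By rescaling we take $\sigma=1$. Positive constants $c,C$ may change between occurrences, and "whp" means with probability tending to one. Orders of vectors refer to $\|\cdot\|_2$. We repeatedly use that, given $\mathbb X$, the form $\boldsymbol\varepsilon'\mathbf M\boldsymbol\varepsilon$ has mean ${\rm tr}\,\mathbf M$ and variance at most $2\|\mathbf M\|_F^2$.

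### S.1 Proof of Theorem 1

Write $m=m_n$. Polynomials are dense in $\mathcal H_j$, so there are unit-norm polynomials $u_j\in\mathcal H_j$, $j=1,2$, with $\langle u_1,u_2\rangle=-r<0$. Choose $C_0$ such that the design event

$$E_n=\Big\{\sup_{f\in\mathcal F}\max_j{\rm E}(\|\mathbf Z_j-\mathbf f_j\|_2^2\mid\mathbb X)\le C_0m\Big\}$$

has probability at least $1/2$ for large $n$. We work on $E_n$, where $C_0m$ bounds both squared bias and variance. Put $\boldsymbol\xi_j=\mathbf A_j\boldsymbol\varepsilon/\sqrt m$ and $W_{jl}=\boldsymbol\xi_j'\boldsymbol\xi_l$.

*Step 1: The two estimates cannot have the same noise.* Let $\mathbf D=\mathbf A_1-\mathbf A_2$. For $(f_1,0,\dots,0)\in\mathcal F$, the two bias bounds give

$$\|\mathbf D\mathbf f_1-\mathbf f_1\|_2^2\le4C_0m.$$

Take a smooth $\psi\ne0$ supported in $(0,1)$, with integral zero and derivatives of orders $1,\dots,s$ bounded by $B$. For $0<\epsilon<1$, set $N=\lceil\epsilon m\rceil$ and $\psi_h(x)=N^{-s}\psi(Nx-h)$ for $0\le h<N$. Every sum $\sum_h\pm\psi_h$ is an admissible $f_1$ after centering.

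The uncentered vectors $\mathbf y_h=(\psi_h(X_{i1}))_i$ have disjoint supports. By the binomial Chernoff bound and a union bound, whp $\|\mathbf y_h\|_2^2\ge c_1nN^{-2s-1}$ for all $h$, where $c_1$ does not depend on $\epsilon$.

Let $\boldsymbol\Psi$ have the normalized $\mathbf y_h$ as columns, and let $\mathbf C$ be the centering matrix. Averaging the bias bound over the signs gives $\sum_h\|(\mathbf D-\mathbf C)\mathbf y_h\|_2^2\le4C_0m$. Since $n=m^{2s+1}$, a sufficiently small fixed $\epsilon$ yields

$$\|(\mathbf D-\mathbf C)\boldsymbol\Psi\|_F^2\le(4C_0/c_1)(N/m)^{2s}N\le N/16.$$

At most $N/4$ singular values of this matrix exceed $1/2$. Hence $\|\mathbf D\mathbf y-\mathbf y\|_2\le\|\mathbf y\|_2/2$ on a space of centered vectors of dimension at least $3N/4-1$. So $\mathbf D$ has at least that many singular values of size at least $1/2$. By the law of large numbers for chi-squared variables, outside an event of vanishing probability,

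$$W_{11}+W_{22}-2W_{12}=\|\mathbf D\boldsymbol\varepsilon\|_2^2/m\ge w_*:=\epsilon/8.$$

*Step 2: An event of positive probability.* Let $\mathbf e_j=\mathbf u_j/\sqrt n$, and fix $\delta\in(0,1)$, to be chosen below. Markov's inequality gives $\Pr(W_{11}+W_{22}\le4C_0\mid\mathbb X)\ge1/2$. The four variables $\mathbf e_l'\boldsymbol\xi_j$, $j,l\in\{1,2\}$, are conditionally centered normal, whp with variances at most $2C_0$.

Under a centered Gaussian law, closed symmetric convex sets are nonnegatively correlated (Royen 2014). Therefore the event

$$W_{11}+W_{22}\le4C_0,\qquad\max_{j,l}|\mathbf e_l'\boldsymbol\xi_j|\le\delta$$

has conditional probability at least $\frac12\Pr(|N(0,2C_0)|\le\delta)^4$. Let $\Omega_n$ be its intersection with $E_n$ and the event of Step 1. Then $\liminf\Pr(\Omega_n)>0$, and $\Omega_n$ does not involve $\theta_n$.

*Step 3: Five models with the same design and errors.* Consider $f^a=\kappa_n(a_1u_1,a_2u_2,0,\dots,0)$ for

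$$a\in\{(0,0),(1,0),(0,1),(1,\beta),(\beta,1)\},\qquad\beta=\frac{rw_*}{4(1+4C_0)}.$$

All five belong to $\mathcal F(\beta\kappa_n)$ for large $n$. A fixed small multiple of $u_l$ is an admissible component. Linearity and the bias bound therefore give $\mathbf A_j\mathbf e_l=1\{j=l\}\mathbf e_l+O(\kappa_n)$ on $E_n$. Thus

$$\mathbf Z_j/\sqrt m=a_j\mathbf e_j+\boldsymbol\xi_j+O(\kappa_n),\qquad j=1,2,$$

with a remainder that depends only on the design.

Define $b_j=(\mathbf Z_j'\mathbf Y-\theta_n)/m$ and $G_{jl}=\mathbf Z_j'\mathbf Z_l/m$. The variables $t_j=(\theta_n-\boldsymbol\varepsilon'\mathbf A_j\boldsymbol\varepsilon)/m$ are the same in all five models. On $\Omega_n$, outside an event of vanishing probability, the following hold with errors at most $3\delta$:

$$b_j\approx a_j^2-ra_1a_2-t_j,\qquad G_{jj}\approx a_j^2+W_{jj},\qquad G_{12}\approx W_{12}-ra_1a_2.$$

Suppose that the garrote is correct in all five models. By (3), model $(0,0)$ gives $b_j\le0$, so $t_j\ge-3\delta$. Models $(1,0)$ and $(0,1)$ give $b_1\ge0$ and $b_2\ge0$, respectively, so $t_j\le1+3\delta$.

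By symmetry assume $W_{11}\ge W_{22}$, so that $W_{11}-W_{12}\ge w_*/2$. Put $\Delta(a)=b_2G_{11}-b_1G_{12}$. In model $(1,0)$, we have $b_1=G_{11}\hat c_1$ and $b_2\le G_{12}\hat c_1$, so $\Delta(1,0)\le0$. In model $(1,\beta)$ both conditions are equalities, so $\Delta(1,\beta)=\hat c_2(G_{11}G_{22}-G_{12}^2)\ge0$. But expanding gives

$$\begin{aligned}\Delta(1,\beta)-\Delta(1,0)&\le\beta^2(1+W_{11})-r\beta(W_{11}-W_{12}+t_1)-r^2\beta^2+C\delta\\&\le-r\beta w_*/4+(C+3)\delta,\end{aligned}$$

where $C$ depends only on $C_0$. For small $\delta$ this is negative, a contradiction. The five error probabilities therefore sum to at least $\Pr(\Omega_n)-o(1)$. ∎

### S.2 Spline Preliminaries

Variances under the design density are comparable to variances under the uniform density, for which the coordinates are independent. This gives the familiar inequality (see Stone 1985)

$$\Big\|\sum_jg_j\Big\|^2\ge c\sum_j\|g_j\|^2,\qquad g_j\in\mathcal H_j.\tag{7}$$

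We use the following standard facts (de Boor 2001). A spline $g=\sum_h\alpha_hB_h$ satisfies $\|g\|_\infty+\|\boldsymbol\alpha\|_2\le C\sqrt K\|g\|$. Each $|\alpha_h|$ is at most $C$ times the supremum of $|g|$ on ${\rm supp}\,B_h\cap[0,1]$. For $f\in\mathcal F$ there are splines $f_j^*$ with $\|f_j-f_j^*\|_\infty\le CK^{-s}$.

The coefficients of $f_j^*$ satisfy

$$\|\mathbf D_k\boldsymbol\alpha_j^*\|_2\le CK^{1/2-k}.\tag{8}$$

Indeed, on the supports of $k+1$ consecutive B-splines, $f_j^*$ is within $CK^{-k}$ of a polynomial of degree $k-1$. The coefficients of that polynomial have zero $k$th differences. So each entry of $\mathbf D_k\boldsymbol\alpha_j^*$ is $O(K^{-k})$.

Let $(\phi_{jh})_h$ be an orthonormal basis of the mean zero splines in $\mathcal H_j$, a space of dimension $K+q-1$. Let $\boldsymbol\Phi_j$ have columns $\boldsymbol\phi_{jh}/\sqrt n$, and put $\boldsymbol\Phi=(\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_d)$. The population Gram matrix $\boldsymbol\Sigma$ of all the $\phi_{jh}$ has eigenvalues in $[c,d]$, by (7). We drop the superscript $K$ where possible. The Hilbert–Schmidt argument in the next lemma is also used by Wahl (2014b).

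**Lemma 1.** *Let $K\to\infty$ and $\eta=(K\log n/n)^{1/2}\to0$.*

*(a) $\|\boldsymbol\Phi'\boldsymbol\Phi-\boldsymbol\Sigma\|_{\rm op}=O_P(\eta)$. In particular, $\|\mathbf P_j\|_{\rm op}\le C$ whp.*

*(b) For $j\ne l$, $\boldsymbol\Pi_j\boldsymbol\Pi_l=\mathbf R_1+\mathbf R_2$ with $\|\mathbf R_1\|_{\rm op}=O_P(\eta)$ and $\|\mathbf R_2\|_F=O_P(1)$. Both $\|\boldsymbol\Pi_j\boldsymbol\Pi_l\|_F$ and $\|\mathbf P_j-\boldsymbol\Pi_j\|_F$ are $o_P(\sqrt K)$. If $\varrho=0$, then $\mathbf R_2=\mathbf 0$ and both norms are $O_P(\eta\sqrt K)$.*

*(c) For every sequence $f\in\mathcal F$,*
$$\mathbf P_j\mathbf Y=\mathbf h_j+\boldsymbol\Pi_j\boldsymbol\varepsilon+o_P(\sqrt K+\sqrt nK^{-s}).$$
*If $\varrho=0$, the remainder is $O_P(\eta\sqrt K+K^{1/2-s})$.*

*Proof.* (a) We have $\sum_{j,h}\phi_{jh}^2\le CK$. For iid vectors of dimension at most $n$, with squared length at most $CK$ and a second moment matrix of bounded norm, the matrix Bernstein inequality (Tropp 2012) bounds the operator norm error of the empirical second moment matrix by $O_P(\eta)$. Centering contributes $O_P(K/n)$.

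(b) Write

$$\boldsymbol\Pi_j\boldsymbol\Pi_l=\boldsymbol\Phi_j(\boldsymbol\Phi_j'\boldsymbol\Phi_j)^{-1}(\boldsymbol\Phi_j'\boldsymbol\Phi_l)(\boldsymbol\Phi_l'\boldsymbol\Phi_l)^{-1}\boldsymbol\Phi_l'.$$

Split the middle factor into $\boldsymbol\Sigma_{jl}$, giving $\mathbf R_2$, and its error, giving $\mathbf R_1$. Bessel's inequality, applied to the bivariate density divided by the product of its marginals, gives $\|\boldsymbol\Sigma_{jl}\|_F\le C$. This block vanishes if $\varrho=0$. The remaining claims follow from ${\rm rank}\,\mathbf R_1\le K+q$ and $\boldsymbol\Pi_j-\mathbf P_j=\sum_{l\ne j}\boldsymbol\Pi_j\boldsymbol\Pi_l\mathbf P_l$.

(c) Part (b) controls $(\mathbf P_j-\boldsymbol\Pi_j)\boldsymbol\varepsilon$. It remains to bound $\mathbf P_j\mathbf g$ for $g=f_l-h_l$. Whp, $\|\mathbf P_j\mathbf g\|_2\le C\max_i\|\boldsymbol\Phi_i'\mathbf g\|_2$. Since $\sum_h\phi_{ih}^2\le CK$, a variance calculation gives

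$$\boldsymbol\Phi_i'\mathbf g=\sqrt n\,(\langle\phi_{ih},g\rangle)_h+O_P(\sqrt K\|g\|).$$

The first term vanishes if $i=l$ or $\varrho=0$. Otherwise its norm is at most $\sqrt n\|{\rm E}(g\mid X_i)\|$. Conditional expectation from $\mathcal H_l$ to $\mathcal H_i$ is Hilbert–Schmidt, hence compact, and the spline projections converge strongly to the identity. Its norm on the orthogonal complement of the splines therefore tends to zero. Finally, $\|g\|\le CK^{-s}$. ∎

**Lemma 2.** *Under (4), the backfitted P-spline satisfies Assumption 2 and is balanced, with $v_n=K$. Under Assumption 3, $\mathbf Z_j=\mathbf P_j\mathbf Y+o_P(\sqrt K)$ for every sequence $f\in\mathcal F$, and the estimator is rate optimal if $K\asymp m_n$.*

*Proof.* We have $\mathbf Z_j=\boldsymbol\Phi_j\boldsymbol\gamma_j$ with $\boldsymbol\gamma=(\boldsymbol\Phi'\boldsymbol\Phi+\boldsymbol\Lambda)^{-1}\boldsymbol\Phi'\mathbf Y$. Here $\boldsymbol\Lambda$ is block diagonal with blocks $\lambda_j\mathbf L_j'\mathbf L_j$, where $\mathbf L_j\boldsymbol\gamma_j=\mathbf D_k\boldsymbol\alpha_j$ and $\|\mathbf L_j\|_{\rm op}\le C\sqrt{K/n}$.

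Thus $\mathbf A_j-\mathbf P_j$ has operator norm $O_P(\lambda K/n)=o_P(1)$ and rank at most $K+q$. Lemma 1(b) and ${\rm tr}\,\mathbf P_j=K+q-1$ give Assumption 2.1 and balance. Spline approximation gives Assumption 2.2, and Assumption 2.3 holds with $L=K$.

Let $\boldsymbol\gamma^0$ be the unpenalized solution. Then $\boldsymbol\gamma-\boldsymbol\gamma^0=-(\boldsymbol\Phi'\boldsymbol\Phi+\boldsymbol\Lambda)^{-1}\boldsymbol\Lambda\boldsymbol\gamma^0$. Compare $\boldsymbol\gamma^0$ with the coefficients of the $f_l^*$ and use (8). On a design event of probability tending to one, for all $f\in\mathcal F$,

$$\|\mathbf Z_j-\mathbf P_j\mathbf Y\|_2\le C\frac{\lambda K^{1-k}}{\sqrt n}+C\frac{\lambda K}n\max_l\|\mathbf P_l\mathbf Y-\mathbf f_l^*\|_2,$$

$$\|\mathbf P_l\mathbf Y-\mathbf f_l^*\|_2\le C\sqrt nK^{-s}+\|\mathbf P_l\boldsymbol\varepsilon\|_2.$$

Under Assumption 3, $\lambda K^{1-k}/\sqrt n=o(\sqrt K)$ and $\sqrt nK^{-s}=O(\sqrt K)$. Also ${\rm E}(\|\mathbf P_l\boldsymbol\varepsilon\|_2^2\mid\mathbb X)\le CK$. Both remaining claims follow. ∎

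### S.3 Proofs of Theorem 2 and the Proposition

*A local expansion.* Write $v=v_n$, $w_j=\|\mathbf A_j\|_F^2/v$, and $T_j={\rm tr}\,\mathbf A_j/v$. Let $f_j=\sqrt{v/n}\,g_j$ for fixed polynomials $g_j\in\mathcal H_j$, so that $f\in\mathcal F$ for large $n$.

By Assumption 2.2, $\mathbf Z_j=\mathbf f_j+\mathbf A_j\boldsymbol\varepsilon+o_P(\sqrt v)$, with a remainder depending only on the design. By Assumption 2.1, all terms of $\mathbf Z_j'\mathbf Y$ and $\mathbf Z_j'\mathbf Z_l$ that are linear in $\boldsymbol\varepsilon$ are $o_P(v)$. The quadratic terms are within $o_P(v)$ of their conditional means.

For $j\ne l$, Assumption 2.3 and Lemma 1(b), applied with $L$ in place of $K$, give

$$|{\rm tr}(\mathbf A_j'\mathbf A_l)|\le\|\mathbf R_1\|_{\rm op}\|\mathbf A_j\|_F\|\mathbf A_l\|_F+\|\mathbf R_2\|_F\|\mathbf A_j\|_{\rm op}\|\mathbf A_l\|_F+o_P(v)=o_P(v).$$

Put $e=\sum_l(1-\hat c_l)g_l$. We obtain, uniformly in $\theta$,

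$$v^{-1}\mathbf Z_j'\Big(\mathbf Y-\sum_l\hat c_l\mathbf Z_l\Big)=\langle g_j,e\rangle-w_j\hat c_j+T_j+o_P(1)(1+\|\hat c\|_2).\tag{9}$$

Suppose that $g_i=0$ and $\hat c_i=0$ for some $i$, and that $T_j-T_i\le z$ for all selected $j$, where $z\ge0$ is bounded. By (3), the left side of (9) is at least as large for a selected $j$ as for $i$. Multiply these inequalities by $\hat c_j$ and add. Since $\sum_j\hat c_j\langle g_j,e\rangle\le C\|\hat c\|_2$, we find $\|\hat c\|_2\le C$ whp. Hence, uniformly over such $\theta$,

$$w_j\hat c_j\le\langle g_j,e\rangle+z+o_P(1),\qquad j\in\hat S(\theta).\tag{10}$$

*Part 1 of Theorem 2.* Choose unit-norm polynomials $u_1,u_2$ with $\langle u_1,u_2\rangle=-r$ and $r>4\beta$. Fix $z>\beta^2$, and let $E$ be the design event $\{\max(T_1,T_2)-T_3\le z\}$.

For $\tilde f$, take $\|g_3\|=\beta$ and all other $g_j=0$. If $\hat S(\theta)=\{3\}$, then (3) and (9) give, for $j=1,2$,

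$$T_j-T_3\le\beta^2(1-\hat c_3)-w_3\hat c_3+o_P(1)(1+\hat c_3)\le\beta^2+o_P(1).$$

The success probability under $\tilde f$ is thus at most $\Pr(E)+o(1)$.

For $f$, take $g_1=\beta u_1$, $g_2=u_2$, and all other $g_j=0$. If $E$ occurs and $\hat S(\theta)=\{1,2\}$, then (10) reads

$$\begin{aligned}(\beta^2+w_1)\hat c_1-r\beta\hat c_2&\le\beta^2-r\beta+z+o_P(1),\\(1+w_2)\hat c_2-r\beta\hat c_1&\le1-r\beta+z+o_P(1).\end{aligned}$$

Add these with weights $1+w_2$ and $r\beta$. The left side becomes a positive multiple of $\hat c_1$. At $z=\beta^2$, and for $w_2\ge1$, the main term on the right is

$$2\beta^2(1+w_2)-r\beta w_2+r\beta^2(\beta-r)\le w_2\beta(4\beta-r)<0.$$

For $z$ slightly larger it stays below a negative constant, uniformly over $w_2\in[1,C]$. With that $z$, the success probability under $f$ is at most $1-\Pr(E)+o(1)$.

*Part 2 of Theorem 2 and the Proposition.* Consider unit-norm polynomials $u_1,\dots,u_{p+1}$ such that $u_2,\dots,u_{p+1}$ are orthogonal and $\langle u_1,u_l\rangle=-r/\sqrt p$ for $l\ge2$. Let $a=(1-r^2)^{-1/2}$ and $0<\beta<ar\sqrt p/2$. Take $g_1=\beta u_1$, $g_l=au_l$ for $2\le l\le p+1$, and the other $g_l=0$. Put $b=a\beta r/\sqrt p$, so that $b<a^2$, and write $x_l=1-\hat c_l\le1$.

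Suppose that $X_1$ is selected and some irrelevant covariate is not. By balance, (10) holds with $w_j=1$ and $z=0$. For a selected $l\in\{2,\dots,p+1\}$ it says $1-x_l\le a^2x_l-bx_1+o_P(1)$, that is,

$$x_l\ge\frac{1+bx_1}{1+a^2}-o_P(1).$$

This also holds for an unselected $l$, because then $x_l=1$ and $bx_1<a^2$. Now apply (10) with $j=1$ and use $1+a^2-a^2r^2=2$:

$$0<\hat c_1\le\beta^2x_1-b\sum_{l=2}^{p+1}x_l+o_P(1)\le\frac{\beta(2\beta x_1-ar\sqrt p)}{1+a^2}+o_P(1).$$

Since $x_1\le1$ and $2\beta<ar\sqrt p$, the right side is negative whp, uniformly in $\theta$. This is a contradiction.

For Theorem 2, take $p=1$ and $r$ close to $\varrho$, and note that $\beta<a$. For the Proposition, the functions $u(X_l)$ have exactly the required inner products. Replace them by sufficiently close unit-norm polynomials in $\mathcal H_l$. Since $\hat c$ is bounded, this changes the inequalities by an arbitrarily small amount, and the contradiction remains. ∎

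### S.4 Proof of Theorem 3

Lemmas 1 and 2 give $\mathbf Z_j=\mathbf h_j+\boldsymbol\Pi_j\boldsymbol\varepsilon+o_P(\sqrt K)$. Put $g_j=\sqrt{n/K}\,h_j$ and $N_j=(1+\|g_j\|^2)^{1/2}$, which may be unbounded. By Lemma 1(a) and (b),

$$G_{jl}:=\mathbf Z_j'\mathbf Z_l/K=\langle g_j,g_l\rangle+1\{j=l\}+o_P(N_jN_l).$$

Let $x_j=1-\hat c_j$, and let $U_j$ be the left side of (3) divided by $K$. The least squares residual is orthogonal to every $\mathbf Z_j$, so Lemma 2 gives $U_j=(Gx)_j+o_P(N_j)$.

By (3), $x_jU_j\le x_j\theta/K$ for every $j$: either $U_j=\theta/K$, or $x_j=1$. Summing, and using (7) and $x_j\le1$, we get

$$(c-o_P(1))\sum_jN_j^2x_j^2\le d\,\theta/K+o_P(1)\sum_jN_j|x_j|.$$

Thus $N_jx_j=O_P(1)$, and $\|\hat c_j\mathbf Z_j-\mathbf Z_j\|_2=O_P(\sqrt K)$. Since also $\|\mathbf Z_j-\mathbf f_j\|_2=O_P(\sqrt K)$, part 2 follows.

With $e=\sum_lx_lg_l$, we now have

$$U_j=\langle g_j,e\rangle+x_j+o_P(N_j).$$

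If $f_j=0$, then $U_j\le1+o_P(1)<\theta/K$ whp, so $\hat c_j=0$. This is part 1.

Multiplying the last display by $x_j$ gives, for every $j$,

$$\langle x_jg_j,e\rangle\le x_j(t-x_j)+o_P(1).\tag{11}$$

Fix $t'>t$, and suppose that $g_j\ne0$ but $\hat c_j=0$. Put $a=\|g_j\|$, $\tilde e=e-g_j$, and $y=\max\{0,-\langle g_j,\tilde e\rangle/a\}$. The function $\tilde e$ has at most $p$ nonzero terms, so $y\le\varrho_p\|\tilde e\|$.

Use (11) for $j$, where $x_j=1$. Also sum it over the other nonzero components, using $x(t-x)\le t^2/4$. Whp this gives

$$a^2\le ay+t'-1,\qquad\|\tilde e\|^2\le ay+pt'^2/4.$$

The first inequality implies $a\le y+\sqrt{t'-1}$. The second then implies

$$y^2\le t'^2\Gamma_p^2+\frac{\varrho_p^2}{1-\varrho_p^2}\,y\sqrt{t'-1}.$$

Hence $y\le t'\Gamma_p+\varrho_p^2\sqrt{t'-1}/(1-\varrho_p^2)$, and $a\le t'\Gamma_p+\sqrt{t'-1}/(1-\varrho_p^2)$. For $t'$ close to $t$ this is less than $\beta$, which proves part 3. ∎

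### S.5 Proof of Theorem 4

Put $\mathbf F_j=\mathbf P_j^J\mathbf Y$ and $\mathbf M_j=(1-\mu)\boldsymbol\Pi_j^K+\mu\boldsymbol\Pi_j^J$, so that $\mathbf Z_j=\mathbf M_j\mathbf F_j$. The spline spaces are nested. Whp the nonzero eigenvalues of $\mathbf M_j$ are $1$, with multiplicity $K+q-1$, and $\mu$, with multiplicity $J-K$. Therefore

$$\theta={\rm tr}\,\mathbf M_j+\omega_n\sqrt K,\qquad\|\mathbf M_j\|_F^2=2K(1+o(1)).$$

The estimator reproduces the components of additive splines on the coarse knots. Whp its bias is thus at most $C\sqrt nK^{-s}$, uniformly over $\mathcal F$, and its total variance is at most $CK$. So it is rate optimal.

Now let $\varrho=0$, and define $h_j$ and $\eta$ with $J$ in place of $K$. Since $\eta\sqrt J\to0$, Lemma 1(c) gives

$$\mathbf F_j=\mathbf h_j+\boldsymbol\Pi_j^J\boldsymbol\varepsilon+o_P(1).$$

Put $Q_j=\mathbf h_j'\mathbf M_j\mathbf h_j$ and $R_j=(Q_j+K)^{1/2}$. Spline approximation gives $\|(\mathbf I-\boldsymbol\Pi_j^K)\mathbf h_j\|_2^2=O_P(K)$. Hence $0\le Q_j-\|\mathbf M_j\mathbf h_j\|_2^2=O_P(\mu K)=o_P(K)$. Conditional variance bounds now yield

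$$\mathbf Z_j'\mathbf F_j=Q_j+{\rm tr}\,\mathbf M_j+O_P(R_j),\qquad\|\mathbf Z_j\|_2^2=Q_j+2K+o_P(K)+O_P(R_j).\tag{12}$$

Up to a constant, the criterion (2) equals $\frac12\|\sum_l(\mathbf F_l-c_l\mathbf Z_l)\|_2^2+\theta\sum_lc_l$. At $c_1=\dots=c_d=1$ this is $O_P(J)$. By minimality and Lemma 1(a), $\|\mathbf F_l-\hat c_l\mathbf Z_l\|_2=O_P(\sqrt J)$ for each $l$. For $l\ne j$, Lemma 1(b) then gives

$$\mathbf Z_j'(\mathbf F_l-\hat c_l\mathbf Z_l)=O_P(\eta\sqrt J\,R_j)=o_P(R_j).$$

By (3), $\hat c_j=\max(H_j,0)/\|\mathbf Z_j\|_2^2$, where

$$H_j=\mathbf Z_j'\mathbf F_j+\sum_{l\ne j}\mathbf Z_j'(\mathbf F_l-\hat c_l\mathbf Z_l)-\theta=Q_j-\omega_n\sqrt K+O_P(R_j).$$

If $f_j=0$, then $Q_j=0$ and $H_j<0$ whp. If $\|f_j\|\ge\omega_n\tau_n$, then $\|h_j\|\ge\omega_n\tau_n/2$ eventually, since $J^{-s}\asymp\tau_n$. As $n\tau_n^2\asymp\sqrt J$, whp

$$Q_j\ge\mu\|\mathbf h_j\|_2^2\ge c\,\omega_n^2\sqrt K,$$

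and so $H_j>0$ whp. This holds along every sequence in $\mathcal F(\omega_n\tau_n)$, which proves the selection claim.

Finally, (12) gives $\|\mathbf Z_j\|_2\ge R_j/2$ whp, and therefore

$$\|\hat c_j\mathbf Z_j-\mathbf Z_j\|_2\le\frac{\big|H_j-\|\mathbf Z_j\|_2^2\big|}{\|\mathbf Z_j\|_2}=O_P\Big(\frac{K+R_j}{R_j}\Big)=O_P(\sqrt K).$$

Together with rate optimality, this gives the error bound. ∎

### S.6 The Benchmark $\tau_n$

Take $J\asymp n^{2/(4s+1)}$ knots. Select $j$ if deleting $X_j$ from the least squares spline fit raises the residual sum of squares by more than $J+q-1+\omega_n\sqrt J$. Given the design, the increase is whp noncentral chi-squared with $J+q-1$ degrees of freedom. By spline approximation and Lemma 1(a), its noncentrality is at most $C\sqrt J$ if $f_j=0$, and at least $c\,\omega_n^2\sqrt J$ if $\|f_j\|\ge\omega_n\tau_n$. Chebyshev's inequality gives selection at level $\omega_n\tau_n$.

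For the converse, use Ingster's mixture $\sum_h\pm\psi_h(X_1)$, with independent signs and the bumps of Section S.1 for $N=J$. After its mean is absorbed into $f_0$, each such function has norm at least $c\tau_n$. Under the zero model, the likelihood ratio of the mixture has conditional second moment

$$\prod_h\cosh\|\mathbf y_h\|_2^2\le\exp\Big(\tfrac12\sum_h\|\mathbf y_h\|_2^4\Big)=O_P(1),$$

because ${\rm E}\sum_h\|\mathbf y_h\|_2^4\le Cn^2J^{-4s-1}$. By the Cauchy–Schwarz inequality, a test whose size tends to zero also has power tending to zero against the mixture. So no procedure selects at level $c\tau_n$. ∎

## REFERENCES

Antoniadis, A., Gijbels, I., and Verhasselt, A. (2012), "Variable Selection in Additive Models Using P-Splines," *Technometrics*, 54, 425–438.

Breiman, L. (1995), "Better Subset Regression Using the Nonnegative Garrote," *Technometrics*, 37, 373–384.

Butucea, C., and Stepanova, N. (2017), "Adaptive Variable Selection in Nonparametric Sparse Additive Models," *Electronic Journal of Statistics*, 11, 2321–2357.

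Cantoni, E., Flemming, J., and Ronchetti, E. (2011), "Variable Selection in Additive Models by Nonnegative Garrote," *Statistical Modelling*, 11, 237–252.

de Boor, C. (2001), *A Practical Guide to Splines* (rev. ed.), New York: Springer.

Eilers, P., and Marx, B. (1996), "Flexible Smoothing With B-Splines and Penalties," *Statistical Science*, 11, 89–102.

Horowitz, J., Klemelä, J., and Mammen, E. (2006), "Optimal Estimation in Additive Regression Models," *Bernoulli*, 12, 271–298.

Ingster, Yu. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Royen, T. (2014), "A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions," *Far East Journal of Theoretical Statistics*, 48, 139–145.

Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *The Annals of Statistics*, 13, 689–705.

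Su, W., Bogdan, M., and Candès, E. (2017), "False Discoveries Occur Early on the Lasso Path," *The Annals of Statistics*, 45, 2133–2150.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

van de Geer, S., Bühlmann, P., and Zhou, S. (2011), "The Adaptive and the Thresholded Lasso for Potentially Misspecified Models (and a Lower Bound for the Lasso)," *Electronic Journal of Statistics*, 5, 688–749.

Wahl, M. (2014a), "Variable Selection in High-Dimensional Additive Models Based on Norms of Projections," arXiv:1406.0052.

Wahl, M. (2014b), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

Yuan, M. (2007), "Nonnegative Garrote Component Selection in Functional ANOVA Models," *Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics*, 660–666.

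Yuan, M., and Lin, Y. (2007), "On the Non-Negative Garrotte Estimator," *Journal of the Royal Statistical Society*, Series B, 69, 143–161.

Zhang, J., Jeng, X. J., and Liu, H. (2008), "Some Two-Step Procedures for Variable Selection in High-Dimensional Linear Regression," arXiv:0810.1644.
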